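# Learning repellers from noisy attractors: the slow error trace in a rate model of FOLLOW

Claude

*Autonomous unpublished manuscript*

## Abstract

The FOLLOW rule of Gilra and Gerstner multiplies a presynaptic trace, filtered over $\tau_s=20$ ms, by an error trace, filtered over $\tau_\epsilon=200$ ms. Does it matter which trace is slower? We study this question in a rate model with an ideal auto-encoder, for a reference system driven by white noise and no command input. In the limit of slow learning and high feedback gain, a sufficiently rich population converges, in a filtered mean-square sense, to a vector field that we obtain in closed form. For every stable linear reference, the real parts of all eigenvalues of this field have the sign of $\tau_\epsilon-\tau_s$ and are independent of the noise amplitude $\sigma$. For a non-linear reference that weak noise keeps near one hyperbolic equilibrium or planar limit cycle, the published time constants turn this attractor into a repeller after a learning time of order $\sigma^{-2}$. In higher dimensions we compute the sum of the limiting Floquet exponents and find the same sign. No non-negative presynaptic kernel removes the bias, but one additional local term does.

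## 1 Introduction

A forward model is trained while sensory feedback corrects it, and is used when the feedback is absent. It must therefore acquire the stability of the body's movements as well as their shape. An arm that settles to rest should not be represented by a network that runs away from rest.

In Feedback-based Online Local Learning Of Weights (FOLLOW) [Gilra and Gerstner 2017], a strong error current holds a recurrent network on a reference trajectory and also instructs its synapses. The accompanying Lyapunov argument treats a deterministic reference, as do related analyses from adaptive control [Alemi et al. 2018; Boffi et al. 2022]. It also applies the same filter to the error and to the presynaptic activity. In the rule actually used, the error filter is ten times slower, to represent an intracellular messenger. The classical concern about such a filter is that adaptation itself may become unstable [Riedle and Kokotović 1985].

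A noisy reference raises a different concern. A diffusion has two mean velocities, one measured towards the future and one from the past [Nelson 1967], so drift estimators are sensitive to how derivatives and regressors are aligned in time [Söderström et al. 1997]. Abdulle et al. [2023] filter the regressor and note that filtering the increments as well makes their estimator vanish. Ruzayqat et al. [2026] show that weak-form least squares erases the drift of a reversible diffusion, and develop an instrumental-variable remedy. For Markov chains, the temporal asymmetry of plasticity decides how forward and reverse transitions are weighted [Fang et al. 2023; Keck et al. 2025]. To our knowledge, none of this work determines the non-linear dynamics learned through two unequal filters, or its stability.

Here we solve that problem for a rate model of FOLLOW, in the limit of slow learning and high gain. The reference need be neither linear nor reversible. Adaptation turns out to be stable for every pair of time constants. However, the model to which it converges has the wrong stability when the error trace is the slower one.

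## 2 Results

We take as reference the stationary solution in $\mathbb R^d$ of
$$dx=f(x)\,dt+\sqrt2\,\sigma\,dW,\qquad \sigma>0, \tag{1}$$
and denote its density by $\rho$. The command input is zero, as in the Lorenz experiment of Gilra and Gerstner. The noise stands for disturbances of which the network receives no copy.

Let $\alpha=1/\tau_s$ and $\beta=1/\tau_\epsilon$. The synaptic and error kernels are $\kappa(t)=\alpha e^{-\alpha t}$ and $\kappa^\epsilon(t)=\beta e^{-\beta t}$ for $t\ge0$. When spike trains are replaced by rates, the network reduces to (Methods 4.1)
$$\dot z=F_\Theta(z)+U,\qquad F_\Theta(z)=-\alpha z+\Theta\phi(z),\qquad U=K(x-z), \tag{2}$$
$$\dot\Theta=\eta\,(\kappa^\epsilon*U)\,(\kappa*\phi(z))^{\mathsf T}. \tag{3}$$
Here $z\in\mathbb R^d$ is the represented state, $\phi$ is the vector of tuning curves, $\Theta$ holds the recurrent weights, and $U$ is the error current with gain $K$. The state, weights and traces start at zero. The forward model is the open-loop system $\dot z=F_\Theta(z)$.

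We make three assumptions.

1. The field $f$ is smooth, its derivatives are bounded, and $f(x)\cdot Px\le C-c|x|^2$ for some positive definite $P$ and some $c>0$.
2. The map $\phi$ is bounded and has bounded, continuous first and second derivatives. It takes values in $\mathbb R^N$ or, for an infinite population, in a separable Hilbert space. Weights carry the Hilbert–Schmidt norm.
3. The auto-encoder is ideal, and its output $z$ is compared with $x$ before the read-out filter, as written in (2). Proposition 3 relaxes the form of this feedback for linear units.

We call a population *rich* if its linear read-outs are dense in $L^2(\rho)$ and can reproduce any smooth function on any ball. An infinite population of saturating threshold units with random encoders and intercepts is an example (Methods 4.1).

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of functions in $L^2(\rho)$. Errors in the learned field are measured after synaptic filtering, in the weaker norm
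$$\|G\|_*^2=\mathbb E\,|\kappa*G(x)|^2\le\|G\|^2 .$$

### The learned dynamics has a closed form

Split the reference field into a circulating part $v$ and a restoring part $u$:
$$f=v+u,\qquad u=\sigma^2\nabla\log\rho,\qquad \nabla\cdot(\rho v)=0 .$$
The time constants enter through
$$\gamma=\frac12\Big(\frac1{\tau_s}+\frac1{\tau_\epsilon}\Big),\qquad \Lambda=\frac12\Big(\frac1{\tau_s}-\frac1{\tau_\epsilon}\Big).$$
Their published values give $\gamma=27.5\ \mathrm s^{-1}$ and $\Lambda=22.5\ \mathrm s^{-1}$. Finally, with $\mathrm{id}(z)=z$, define
$$L_0=\sigma^2\Delta+u\cdot\nabla,\qquad \Phi=\gamma(\gamma-L_0)^{-1}\mathrm{id}.$$
The map $\Phi$ acts as a denoiser. Its value at $z$ is the mean position reached from $z$ under the restoring part and the noise, after an exponential time of mean $1/\gamma$.

**Theorem 1.** *Under assumptions 1–3, let $\eta\to0$ and $K\to\infty$ at any relative rate. Then $\Theta(s/\eta)$ converges in probability, uniformly on bounded intervals of $s$, to a deterministic path $\bar\Theta_s$. Put $F_s=F_{\bar\Theta_s}$ and*
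$$F_\infty(z)=D\Phi(z)\,v(z)+\Lambda\,\big(z-\Phi(z)\big). \tag{4}$$
*For all weights $\Theta'$ and all $s>0$,*
$$\|F_s-F_\infty\|_*\le C\big(\|\Theta'\|\,s^{-1/2}+\|F_{\Theta'}-F_\infty\|_*\big), \tag{5}$$
*where $C$ depends only on $\tau_\epsilon/\tau_s$. In particular, $\|F_s-F_\infty\|_*\to0$ for a rich population.*

The first term of (4) carries the circulation of the reference. The second replaces its restoring force. For $\Lambda>0$ it points *away* from the denoised state, and for matched filters it is absent. If $f$ is a gradient field, then $v=0$ and
$$F_\infty=-\Lambda(\gamma-L_0)^{-1}f ,$$
so the published rule learns a smoothed multiple of $-f$.

The sign has an intuitive explanation. A fraction $\tau_\epsilon/(\tau_\epsilon+\tau_s)=10/11$ of the product in (3) pairs presynaptic activity with an *earlier* error. A neuron that is active far from the attractor is therefore credited mostly with the disturbance that carried the state there. Its synapses learn to produce that outward motion.

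### Stable linear systems are learned as unstable in every direction

Let $f(x)=Ax$ with $A$ stable, and write the stationary covariance as $\sigma^2M^{-1}$. The positive definite matrix $M$ solves $MA+A^{\mathsf T}M+2M^2=0$ and does not depend on $\sigma$. We have $u=-Mz$ and $\Phi=\gamma(\gamma+M)^{-1}z$, so that $F_\infty(z)=\hat Az$ with
$$\hat A=(\gamma+M)^{-1}\big(\gamma(A+M)+\Lambda M\big). \tag{6}$$
The matrix $M(A+M)$ is antisymmetric. Multiplying $\hat Aw=\lambda w$ by $w^*M(\gamma+M)$ therefore gives
$$\operatorname{Re}\lambda=\Lambda\,\frac{w^*M^2w}{w^*(\gamma M+M^2)w}. \tag{7}$$
The real part of every eigenvalue has the sign of $\tau_\epsilon-\tau_s$, however weak the noise.

For example, the decaying oscillator of Gilra and Gerstner has eigenvalues $-4\pm20i\ \mathrm s^{-1}$. When it is driven by noise alone, (6) gives approximately $+2.86\pm17.46i\ \mathrm s^{-1}$.

### Weak noise turns non-linear attractors into repellers

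Convergence in $\|\cdot\|_*$ does not by itself determine stability. Our next result controls the Jacobian of the learned field at a finite learning time.

Let $\Gamma$ be a hyperbolic attracting equilibrium or limit cycle of $f$. By its *exponents* we mean the real parts of its eigenvalues or of its non-trivial Floquet exponents. Write $A(t)=Df$ along $\Gamma$, and denote time averages over $\Gamma$ by a bar.

The component normal to $\Gamma$ of the linearized process $d\xi=A\xi\,dt+\sqrt2\,dW$ has a unique periodic covariance. Let $M(t)$ be its inverse, extended by zero on the tangent. For an equilibrium, $M$ is the constant matrix used above.

**Theorem 2.** *In the setting of Theorem 1, fix a rich population. Suppose that $\rho\{\operatorname{dist}(x,\Gamma)>r\}=o(\sigma^4)$ as $\sigma\to0$, for every $r>0$. There is a smooth field $F^\circ$, equal to $f$ on $\Gamma$ and independent of $\sigma$ and of the population, such that at learning time $s=c/\sigma^2$,*
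$$\lim_{c\to\infty}\ \limsup_{\sigma\to0}\ \max_\Gamma\big(|F_s-F^\circ|+|DF_s-DF^\circ|\big)=0 . \tag{8}$$
*The exponents of $\Gamma$ under $F^\circ$ have sum*
$$\Lambda\;\overline{\operatorname{tr}\big[M(\gamma+M)^{-1}\big]}. \tag{9}$$

*Suppose further that $\Lambda\ne0$, and that $\Gamma$ is an equilibrium, a planar cycle, or a cycle with $\max_t\|\dot M\|_{\rm op}<\gamma|\Lambda|$. Then every exponent has the sign of $\Lambda$. In these cases, for all large $c$ and all $\sigma\le\sigma_0(c)$, the system $\dot z=F_s(z)$ has an equilibrium or cycle near $\Gamma$. It is repelling if $\tau_\epsilon>\tau_s$ and attracting if $\tau_\epsilon<\tau_s$.*

The hypothesis on $\rho$ says that weak noise selects $\Gamma$. When $\Gamma$ is the only attractor, the probability in question is typically exponentially small [Freidlin and Wentzell 2012].

Thus the network acquires the shape and period of the cycle, while the two time constants decide its stability. Reducing the noise lengthens the learning time in (8) but leaves the exponents unchanged. During training, the feedback conceals the instability by holding $z$ near $x$.

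### The sign does not depend on idealized feedback

To examine assumption 3 and the high-gain limit, consider linear units, $\phi(z)=z$, with frozen open-loop matrix $X$. Then $\dot z=Xz+U$, and the mean weight update is
$$\mathcal G(X)=\mathbb E\big[(\kappa^\epsilon*U)(\kappa*z)^{\mathsf T}\big].$$

**Proposition 3.** *(a) Allow any reference and any feedback for which $z$ is stationary, has finite variance, and has no non-zero linear projection that is constant in time. If $\mathcal G(X)=0$, every real eigenvalue of $X$ has the sign of $\Lambda$. If $d=1$ and $\Lambda>0$, then $\mathcal G(X)>0$ whenever $X\le0$.*

*(b) Let $f(x)=Ax$ be stable, and include the read-out filter, so that $U=K\kappa*(x-z)$. Fix a sufficiently small closed ball around the matrix $\hat A$ of (6). For all large $K$, the closed loop is stable throughout this ball. The ball is forward invariant under $\dot X=\mathcal G(X)$ and contains a zero of $\mathcal G$.*

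Part (a) covers finite gains, delays and coloured sensory noise. Part (b) recovers (6) for the two-filter loop of the original architecture.

### A biphasic presynaptic trace removes the bias

Exchanging the time constants gives the correct sign in (7), but not the correct dynamics. We therefore keep the slow messenger and replace the presynaptic kernel in (3) by a finite signed measure $p$ on $[0,\infty)$. The deterministic limit $\bar\Theta_s$ still exists.

**Theorem 4.** *Assume 1–3, and take the limit of slow learning and high gain.*

*(a) In a rich population, weights with $F_\Theta=f$ are stationary if and only if*
$$\int_{[0,\infty)}e^{-t/\tau_\epsilon}\,p(dt)=0 . \tag{10}$$
*No non-zero, non-negative kernel satisfies this condition.*

*(b) For any population, the kernel $p=(1+\tau_\epsilon/\tau_s)\,\kappa-(\tau_\epsilon/\tau_s)\,\delta_0$ gives, for all weights $\Theta'$,*
$$\frac1s\int_0^s\|F_{s'}-f\|_*^2\,ds'\le\frac{2\|\Theta'\|^2}{s}+4\|F_{\Theta'}-f\|^2 . \tag{11}$$
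*For a rich population the left side tends to zero, at every noise amplitude.*

In the original notation, with spike trains $S_j$, error currents $I_i^\epsilon$ and the published time constants, the modified rule reads
$$\dot w_{ij}=\eta\,(I_i^\epsilon*\kappa^\epsilon)\,\big(11\,S_j*\kappa-10\,S_j\big).$$
It needs no knowledge of $\sigma$ and no additional signal at the synapse.

## 3 Discussion

Stable learning need not produce a stable model. In the regime studied here, FOLLOW converges for any two time constants, yet the damping of the learned model is governed by their difference. The erasure of reversible drift found by Ruzayqat et al. [2026] corresponds to the case $\Lambda=0$, $v=0$ of (4). Formula (4) covers unequal filters and irreversible non-linear references, and Theorem 2 turns it into a statement about orbits.

These findings do not contradict the simulations of Gilra and Gerstner, most of which use motor babbling. Consider a scalar reference with decay rate $a$, linear units, and an independent zero-mean command whose effect is already learned. By bilinearity of the mean update, the learned rate is a weighted average of $-a$ and $\Lambda a/(\gamma+a)$. The weights are the contributions of command and noise to $\mathbb E[(\kappa^\epsilon*x)(\kappa*x)]$. Babbling therefore protects a variable that it excites strongly enough. The risk lies in directions explored mainly by disturbances, as when a posture is held or a rhythm is repeated.

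The rule of Theorem 4 is, on average, an instrumental-variable method. It pairs each error only with earlier activity, like the estimator of Abdulle et al. [2023] and the eligibility traces of three-factor rules [Gerstner et al. 2018]. Condition (10) says exactly how a synapse can achieve this when it sees the error only through a slow messenger.

Our proofs concern rate units, and do not include the shot noise of integrate-and-fire neurons. The non-linear results require slow learning and high gain. Formula (4) applies to chaotic references satisfying assumption 1, but we have not determined the stability of the strange attractors learned from them.

## 4 Methods

Constants $C$ may change from line to line.

### 4.1 Network equations and rich populations

Neuron $i$ receives the error $\epsilon$ through its encoder $e_i$ with gain $k$. The FOLLOW update of $w_{ij}$ is linear in $e_i$, so weights that start at zero keep the form $w_{ij}=\tau_s\,e_i\cdot\Theta_j$. We apply each weight as activity arrives at the synapse. The synaptic input to neuron $i$ is then $e_i\cdot z$, where
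$$z=\kappa*\big(\tau_s\Theta\phi(z)+k\epsilon\big).$$
Setting $\epsilon=x-z$ and $K=k/\tau_s$ gives (2) and (3). Saturating units can decode $z$ only on a bounded region. Assumption 3 idealizes this, and is exact if the read-out uses additional linear units without plastic outgoing synapses.

For a rich population, take
$$\phi_{e,b}(z)=a(e\cdot z-b),\qquad a(t)=\tfrac16\int_0^{\max(t,0)}y^3\exp(-y)\,dy .$$
Let $e$ be uniform on the sphere, and let $b$ have a positive continuous density on $\mathbb R$. Fourier inversion in polar coordinates writes any $g\in C_c^\infty$ as $\int g_e(e\cdot z)\,de$, where $g_e$ and each of its derivatives are uniformly bounded. Cut off the $g_e$ smoothly outside $[-r,r]$. Since $(1+\partial)^4a'=\delta_0$, the cut-off functions satisfy
$$g_e(t)=\int[(1+\partial)^4g_e'](b)\,a(t-b)\,db .$$
This gives a read-out with square-integrable weights that equals $g$ on the ball of radius $r$. It is bounded uniformly in $r$, so letting $r\to\infty$ also proves density in $L^2(\rho)$.

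### 4.2 Derivation of the learned field and proof of convergence

After recording some properties of the reference, we prove Theorem 1 in three steps: averaging the rule, solving for its stationary field, and showing convergence to that field.

**Properties of the reference.** By assumption 1, the process (1) is ergodic and $\rho$ is smooth and positive. Each moment of $\rho$ is finite, and bounded uniformly for $\sigma\le1$. Write $L=L_0+v\cdot\nabla$ for the generator and $R_\lambda=(\lambda-L)^{-1}$ for its resolvent. Let $\mathcal D$ consist of the $C^2$ functions that lie, with their first two derivatives, in $L^n(\rho)$ for all finite $n$.

Fix $\sigma$, and rescale the ball of radius $1/(1+|x|)$ around $x$ to unit size. The stationary Fokker–Planck equation then has coefficients bounded in $C^1$, uniformly in $x$. Harnack's inequality and interior Schauder estimates [Gilbarg and Trudinger 2001] show that $\rho$ is comparable to a constant on the ball, and that $|D^j\log\rho|\le C(1+|x|)^j$ for $j=1,2$. Hence $\log\rho\in\mathcal D$, and $L_0$ generates a non-explosive diffusion that preserves $\rho$.

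Let $g\in C^1$ lie in every $L^n(\rho)$, and let $h$ be $R_\lambda g$ or $(\lambda-L_0)^{-1}g$. Invariance of $\rho$ puts $h$ in every $L^n(\rho)$, and elliptic regularity gives $h\in C^2$. Summing interior $W^{2,n}$ estimates over a cover by the above balls, with bounded overlap, gives for $n\ge2$
$$\int(|Dh|^n+|D^2h|^n)\rho\le C\int(1+|x|)^{2n}(|h|^n+|g|^n)\rho<\infty .$$
Thus $h\in\mathcal D$, and in particular $\Phi\in\mathcal D$.

On $\mathcal D$, Itô's formula gives $R_\lambda(\lambda-L)h=h$. Integration by parts, justified by a cut-off, shows that $L_0$ is symmetric and $v\cdot\nabla$ is antisymmetric. The adjoint of $L$ on $\mathcal D$ is therefore $L^*=L_0-v\cdot\nabla$, and
$$\langle h,(\lambda-L)h\rangle=\langle h,(\lambda-L_0)h\rangle=\lambda\|h\|^2+\sigma^2\|Dh\|^2 . \tag{12}$$
Likewise $\langle u,G\rangle=-\sigma^2\,\mathbb E\,\nabla\cdot G$ for $G\in\mathcal D$, and $\langle u,v\rangle=0$.

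**Step 1: the averaged rule.** Since $U=\dot z-F_\Theta(z)$, the error trace is exactly
$$m:=\kappa^\epsilon*U=\beta(z-\kappa^\epsilon*z)-\kappa^\epsilon*F_\Theta(z). \tag{13}$$
Replace $z$ by $x$, take $\Theta$ out of the convolution, and extend the convolutions to the infinite past. The right side of (3) becomes $\eta(b_t-\Theta Z_t)$, where
$$b_t=\big(\beta x+(\alpha-\beta)\kappa^\epsilon*x\big)(\kappa*\phi(x))^{\mathsf T},\qquad Z_t=(\kappa^\epsilon*\phi(x))(\kappa*\phi(x))^{\mathsf T}.$$
Both processes are stationary and ergodic. In Hilbert–Schmidt norm, $b_t$ is square integrable and $Z_t$ is bounded. Define $\bar\Theta$ by $d\bar\Theta/ds=\mathbb Eb-\bar\Theta\,\mathbb EZ$ and $\bar\Theta_0=0$.

To justify the replacements, fix $s_1$. Let $T$ be the smaller of $s_1/\eta$ and the first time at which $\|\Theta\|=1+\max_{s\le s_1}\|\bar\Theta_s\|$. Write $[g]=\eta\int_0^T|g|\,dt$. Convolution with a causal probability kernel, started at time zero, does not increase $[g]$. With $\kappa_K(t)=Ke^{-Kt}$, equation (2) reads
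$$z=\kappa_K*x+K^{-1}\kappa_K*F_\Theta(z).$$
Up to time $T$ we have $|F_\Theta(z)|\le C(1+|x|+|z-x|)$. For large $K$ it follows that
$$[z-x]\le2[\kappa_K*x-x]+CK^{-1}(1+[x]).$$
The right side tends to zero in mean, by stationarity and mean-square continuity of $x$.

By (13), $[m]$ is bounded in mean, so $[\dot\Theta]=O(\eta)$ in mean. The replacements now have the following costs in $[\,\cdot\,]$.

- Replacing $z$ by $x$ in $m$ costs at most $C[z-x]$.
- Taking $\Theta$ out of the convolution costs at most $C\tau_\epsilon[\dot\Theta]$.
- Replacing $z$ by $x$ in the presynaptic trace changes it by a bounded function $g$ with $[g]\to0$. The other factor is now dominated by a stationary square-integrable process, so the product is negligible by Cauchy–Schwarz.
- Extending the convolutions to the infinite past costs $o(1)$.

Thus $\Theta(t)=\eta\int_0^t(b-\Theta Z)\,dt'+o(1)$ in probability, uniformly for $t\le T$. The path $\bar\Theta_{\eta t}$ satisfies the same relation, by the ergodic theorem applied to step-function approximations of $\bar\Theta$. Gronwall's inequality gives $\max_{t\le T}\|\Theta(t)-\bar\Theta_{\eta t}\|\to0$ in probability. Consequently $T=s_1/\eta$ with probability tending to one.

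The argument is unchanged if the presynaptic kernel is any finite signed measure.

**Step 2: the stationary field.** Pair the averaged equation with weights $\Psi$, and put $G=\Psi\phi$. This gives
$$\Big\langle\frac{d\bar\Theta}{ds},\Psi\Big\rangle_{\rm HS}=\ell(G)-B(F_s,G), \tag{14}$$
where
$$B(F,G)=\mathbb E\big[(\kappa^\epsilon*F(x))\cdot(\kappa*G(x))\big],\qquad \ell(G)=\beta\,\mathbb E\big[x\cdot(\kappa*G(x))\big]-\beta B(\mathrm{id},G).$$
Set $c_0=\alpha\beta/(\alpha+\beta)$. In $B$, the field $F$ is evaluated a time $t>0$ after $G$ with density $c_0e^{-\alpha t}$, and a time $t$ before $G$ with density $c_0e^{-\beta t}$. By the Markov property,
$$B(F,G)=c_0\big(\langle R_\alpha F,G\rangle+\langle F,R_\beta G\rangle\big), \tag{15}$$
$$\ell(G)=c_0\big(\alpha\langle R_\alpha\mathrm{id},G\rangle-\beta\langle\mathrm{id},R_\beta G\rangle\big).$$

We have $L_0\Phi=\gamma(\Phi-\mathrm{id})$, $\gamma+\Lambda=\alpha$ and $\gamma-\Lambda=\beta$. The field (4) can therefore be written in two ways:
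$$F_\infty=\alpha\,\mathrm{id}-(\alpha-L)\Phi=-\beta\,\mathrm{id}+(\beta-L^*)\Phi . \tag{16}$$
For $G\in C_c^\infty$, the first and second forms give respectively
$$\langle R_\alpha F_\infty,G\rangle=\alpha\langle R_\alpha\mathrm{id},G\rangle-\langle\Phi,G\rangle,\qquad \langle F_\infty,R_\beta G\rangle=-\beta\langle\mathrm{id},R_\beta G\rangle+\langle\Phi,G\rangle .$$
Adding them yields $B(F_\infty,G)=\ell(G)$. This extends to all $G\in L^2(\rho)$ by continuity.

**Step 3: convergence.** If $\mu_G$ is the spectral measure of $G(x_t)$, then
$$\langle R_\lambda G,G\rangle=\int\frac{\lambda\,d\mu_G(\omega)}{\lambda^2+\omega^2},\qquad \|G\|_*^2=\alpha\langle R_\alpha G,G\rangle . \tag{17}$$
Equations (15) and (17), together with Cauchy–Schwarz, give
$$B(G,G)\ge\frac{\beta}{\alpha+\beta}\|G\|_*^2,\qquad |B(F,G)|\le\max(1,\beta/\alpha)\,\|F\|_*\|G\|_* . \tag{18}$$

Complete $L^2(\rho)$ in $\|\cdot\|_*$, and write $B(F,G)=(\mathsf BF,G)_*$ and $J\Psi=\Psi\phi$. By (14), the error $E_s=F_s-F_\infty$ obeys $dE/ds=-\mathsf AE$, with the bounded operator $\mathsf A=JJ^*\mathsf B$. In the complexified space, $(\lambda+\mathsf A)E=G$ implies
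$$\lambda\,(E,\mathsf BE)_*+\|J^*\mathsf BE\|^2=(G,\mathsf BE)_* .$$
By (18), $(E,\mathsf BE)_*$ has modulus comparable to $\|E\|_*^2$, and its argument is at most some $\theta<\pi/2$ in absolute value. Choose $\theta'\in(\pi/2,\pi-\theta)$. For $|\arg\lambda|\le\theta'$, the first term stays a fixed angle away from the negative axis, while the second is non-negative. Hence $|\lambda|\,\|E\|_*\le C\|G\|_*$.

The operator $\lambda+\mathsf A$ is invertible for large $|\lambda|$, so this bound makes it invertible throughout the sector, apart from the origin. A resolvent bound $C/|\lambda|$ on a sector of half-angle $\theta'>\pi/2$ bounds $\sup_{s\ge0}\|e^{-s\mathsf A}\|$ in terms of $C$ and $\theta'$ alone [Engel and Nagel 2000, §II.4]. All these constants depend only on $\alpha/\beta$.

Next let $\Psi_s$ solve $d\Psi/ds=-J^*\mathsf BJ\Psi$, so that $J\Psi_s=e^{-s\mathsf A}J\Psi_0$. Differentiating $\|\Psi_s\|^2$ and using (18) gives $\int_0^\infty\|J\Psi_s\|_*^2\,ds\le C\|\Psi_0\|^2$. Since the semigroup is bounded,
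$$s\,\|J\Psi_s\|_*^2\le C\int_0^s\|J\Psi_{s'}\|_*^2\,ds'\le C\|\Psi_0\|^2 .$$
Applying the semigroup to the decomposition $E_0=-J\Theta'+(F_{\Theta'}-F_\infty)$ proves (5). For a rich population the last term of (5) can be made arbitrarily small. This proves Theorem 1. ∎

We shall also need a bound on the weights. By (14) and (18),
$$\tfrac12\tfrac d{ds}\|\bar\Theta_s-\Theta'\|^2=-B(E_s,E_s)+B(E_s,F_{\Theta'}-F_\infty)\le C\|F_{\Theta'}-F_\infty\|_*^2 ,$$
and hence
$$\|\bar\Theta_s-\Theta'\|\le\|\Theta'\|+C\sqrt s\,\|F_{\Theta'}-F_\infty\|_* . \tag{19}$$

### 4.3 Proof of the result on attractors

We construct $F^\circ$ and show that it is within $o(\sigma)$ of $F_\infty$. We then pass from the weak norm to Jacobians, and finally compute the exponents. Constants in this subsection do not depend on $\sigma$.

**Step 1: the matrix $M$.** Let the columns of $O(t)$ form a smooth orthonormal frame normal to $\Gamma$, with $O=I$ for an equilibrium. Differentiating $O^{\mathsf T}f=0$ along a cycle shows that $\dot O^{\mathsf T}+O^{\mathsf T}A$ annihilates the tangent. It therefore equals $A_\perp O^{\mathsf T}$ for some matrix $A_\perp$. The normal covariance solves
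$$\dot\Sigma=A_\perp\Sigma+\Sigma A_\perp^{\mathsf T}+2I,$$
and $M=O\Sigma^{-1}O^{\mathsf T}$. It follows that
$$\dot M+MA+A^{\mathsf T}M+2M^2=0,\qquad \overline{\operatorname{tr}(A+M)}=0 . \tag{20}$$
The first identity is a substitution. The second comes from averaging $\frac d{dt}\log\det\Sigma$, using $\overline{\operatorname{tr}A_\perp}=\overline{\operatorname{tr}A}$, which holds because the tangent multiplier is one.

Put $Y=(\gamma+M)^{-1}$ and $Q=MY=I-\gamma Y$. Near $\Gamma$, let $y$ be the displacement from the nearest point of $\Gamma$, and evaluate $M$ and $Q$ at that point. Define
$$V=\tfrac12\,y\cdot My,\qquad q^\circ=Qy,$$
and extend both to smooth functions of compact support. On $\Gamma$ we have $D^2V=M$, $Dq^\circ=Q$ and $Mf=Qf=0$. Set
$$F^\circ=f+\alpha q^\circ-(Dq^\circ)f . \tag{21}$$
This field equals $f$ on $\Gamma$.

**Step 2: approximation of $F_\infty$.** Write $d_\Gamma=\min(1,\operatorname{dist}(\cdot,\Gamma))$. The function $f\cdot\nabla V+|\nabla V|^2$ and its gradient vanish on $\Gamma$. Its Hessian there is the left side of the first identity in (20). The function is therefore $O(d_\Gamma^3)$, and $\mathbb E\,LV=0$ gives
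$$\|\nabla V\|^2=\sigma^2\,\mathbb E\Delta V+O(\mathbb E\,d_\Gamma^3).$$
Near $\Gamma$, $|\nabla V|$ is bounded below by a positive multiple of $d_\Gamma$. By hypothesis, $\mathbb E\,d_\Gamma^3\le r\,\mathbb E\,d_\Gamma^2+o(\sigma^2)$ for each $r>0$. Taking $r$ small gives first $\mathbb E\,d_\Gamma^2=O(\sigma^2)$ and then $\mathbb E\,d_\Gamma^3=o(\sigma^2)$.

Every weak limit of $\rho$ is carried by $\Gamma$ and is invariant under the flow of $f$. Thus $\rho$ converges to the time average on $\Gamma$. We now integrate by parts as in score matching [Hyvärinen 2005]. Since $\|u\|^2=\langle u,f\rangle$,
$$\begin{aligned}\|u+\nabla V\|^2&=-\sigma^2\,\mathbb E\,\nabla\cdot f-2\sigma^2\,\mathbb E\Delta V+\|\nabla V\|^2\\&=-\sigma^2\,\overline{\operatorname{tr}(A+M)}+o(\sigma^2)=o(\sigma^2).\end{aligned} \tag{22}$$

Let $q=\mathrm{id}-\Phi$. Then $(\gamma-L_0)q=-u$, and (16) gives $F_\infty=f+(\alpha-L)q$. The difference $g=q^\circ-q$ satisfies
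$$(\gamma-L_0)g=\big[\gamma q^\circ-(I-Dq^\circ)\nabla V\big]+(I-Dq^\circ)(u+\nabla V)-\sigma^2\Delta q^\circ .$$
The bracket is $O(d_\Gamma^2)$, because $(I-Q)M=\gamma Q$. By (22) and $\mathbb E\,d_\Gamma^4=o(\sigma^2)$, the right side is $o(\sigma)$ in $L^2(\rho)$. Equation (12) then gives $\|g\|^2+\sigma^2\|Dg\|^2=o(\sigma^2)$. By (17) and (12),
$$\|(\alpha-L)g\|_*^2=\alpha\langle g,(\alpha-L)g\rangle=o(\sigma^2).$$
Since $F^\circ-F_\infty=(\alpha-L)g+\sigma^2\Delta q^\circ$, we obtain $\|F^\circ-F_\infty\|_*=o(\sigma)$.

Richness provides weights $\Theta^\circ$, independent of $\sigma$, with $F_{\Theta^\circ}=F^\circ$ near $\Gamma$. Elsewhere the difference grows at most linearly. Cauchy–Schwarz, the bounded fourth moments and the hypothesis on $\rho$ show that its $L^2(\rho)$ norm is $o(\sigma)$. Therefore
$$\|F_{\Theta^\circ}-F_\infty\|_*=o(\sigma). \tag{23}$$

**Step 3: convergence of Jacobians.** For fixed $c$ and $s=c/\sigma^2$, equations (5), (19) and (23) give
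$$\|F_s-F_{\Theta^\circ}\|_*\le\sigma\big(Cc^{-1/2}+o(1)\big),\qquad \|\bar\Theta_s-\Theta^\circ\|\le\|\Theta^\circ\|+o(1).$$
Take any $c_n\to\infty$ and any $\sigma_n\to0$ small enough that both $o(1)$ terms are at most $1/n$. The fields $G_n=F_{s_n}-F_{\Theta^\circ}$ are bounded in $C^2$, by assumption 2, and satisfy $\|G_n\|_*=o(\sigma_n)$. Every subsequence has a further subsequence converging in $C^1_{\rm loc}$. We show that any such limit $G$ vanishes to first order on $\Gamma$.

Fix $\lambda>\sup\|Df\|_{\rm op}$, and let $H_n=R_\lambda G_n$ at noise level $\sigma_n$. By (12) and (17),
$$\lambda\|H_n\|^2+\sigma_n^2\|DH_n\|^2=\langle R_\lambda G_n,G_n\rangle\le C\|G_n\|_*^2=o(\sigma_n^2). \tag{24}$$
As the noise is additive, the stochastic flow and its Jacobian converge locally uniformly to the flow $\varphi_t$ of $f$ and its Jacobian. The Jacobians are bounded by $\exp(t\sup\|Df\|_{\rm op})$. Dominated convergence gives
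$$H_n\to H=\int_0^\infty e^{-\lambda t}\,G\circ\varphi_t\,dt\qquad\text{in }C^1_{\rm loc}.$$
By (24) and the weak convergence of $\rho$, both $H$ and $DH$ vanish on $\Gamma$. Since $\Gamma$ is invariant, the function
$$\frac1T\int_0^Te^{-\lambda t}\,G\circ\varphi_t\,dt=\frac{H-e^{-\lambda T}H\circ\varphi_T}{T}$$
also vanishes on $\Gamma$ together with its derivative. Letting $T\to0$ gives $G=0$ and $DG=0$ on $\Gamma$. A failure of (8) would supply sequences $c_n,\sigma_n$ contradicting this, so (8) holds.

**Step 4: the exponents.** Differentiating (21) on $\Gamma$ gives
$$\hat A:=DF^\circ=A+\alpha Q-\dot Q-QA=Y(\gamma A+\alpha M-\gamma\dot MY).$$
By the first identity in (20),
$$\operatorname{tr}(QA)=\tfrac12\operatorname{tr}\big[Y(MA+A^{\mathsf T}M)\big]=-\tfrac12\tfrac d{dt}\log\det(\gamma+M)-\operatorname{tr}(M-\gamma Q).$$
Averaging, and using the second identity, yields $\overline{\operatorname{tr}\hat A}=(\alpha-\gamma)\,\overline{\operatorname{tr}Q}$. By Liouville's formula this is the sum of the exponents, which proves (9). A planar cycle has only one exponent, so its sign is that of $\Lambda$.

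For the other cases put $N=M(\gamma+M)$. Substituting the expression for $\hat A$ and using (20) gives
$$\dot N+N\hat A+\hat A^{\mathsf T}N=M\big(2\Lambda+\dot MY+Y\dot M\big)M .$$
Since $\|Y\|_{\rm op}\le1/\gamma$, the middle factor is definite, with the sign of $\Lambda$, whenever $\|\dot M\|_{\rm op}<\gamma|\Lambda|$. This includes equilibria. The form $w^*Nw$ is periodic in time and positive definite modulo the tangent. It is strictly monotone along every non-tangent solution of $\dot w=\hat Aw$. Every exponent therefore has the sign of $\Lambda$.

In all three cases, $\Gamma$ is a hyperbolic orbit with these exponents for each limit field $F_{\Theta^\circ}+G$ of Step 3. Hyperbolic equilibria and cycles persist, with nearby exponents, under small $C^1$ perturbations. The same subsequence argument now proves the last assertion of Theorem 2. ∎

### 4.4 Proof of the results for other feedback loops

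In the frequency domain, the two traces contribute the factor
$$h(\omega)=\frac{\beta}{\beta+i\omega}\cdot\frac{\alpha}{\alpha-i\omega}.$$

**Part (a).** Let $e^{\mathsf T}X=\lambda e^{\mathsf T}$ with $e\ne0$ and $\lambda$ real, and let $\mu$ be the spectral measure of $e\cdot z$. Since $e\cdot U=(\partial_t-\lambda)\,e\cdot z$,
$$e^{\mathsf T}\mathcal G(X)e=\int\operatorname{Re}\big[h(\omega)(i\omega-\lambda)\big]d\mu=\alpha\beta\int\frac{2\Lambda\omega^2-\lambda(\alpha\beta+\omega^2)}{(\alpha^2+\omega^2)(\beta^2+\omega^2)}\,d\mu .$$
The measure $\mu$ is not concentrated at zero, and both assertions follow.

**Part (b).** By (7), all eigenvalues $\lambda$ of matrices $X$ in a small ball around $\hat A$ have real part at most $\alpha/2$. The closed-loop poles $\nu$ solve $(\alpha+\nu)(\nu-\lambda)+\alpha K=0$. Their real parts tend uniformly to $(\operatorname{Re}\lambda-\alpha)/2<0$, so the loop is stable for large $K$.

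The transfer matrix from $x$ to $z$ is
$$H_K=\frac{\alpha K}{\alpha+i\omega}(\zeta-X)^{-1},\qquad \zeta=\alpha\vartheta+i\omega(1-\vartheta),\qquad \vartheta=\frac{\alpha K}{\alpha^2+\omega^2}.$$
If $\vartheta\ge3/4$, then $\operatorname{Re}\zeta\ge3\alpha/4$. Otherwise $|\zeta|\ge|\omega|/4$, which is large when $K$ is. In both cases $|(\zeta-X)^{-1}|\le C/|\zeta|$, so
$$|H_K|\le\frac{C\alpha K}{|\alpha K-\omega^2+i\alpha\omega|}.$$
This bound is $O(1)$ for $\omega^2\le\alpha K/2$, and its square has integral $O(K)$.

The spectral density $S_x$ of the reference is $O(\omega^{-2})$, and
$$\mathcal G(X)=\int h(\omega)(i\omega-X)H_KS_xH_K^*\,d\omega .$$
Frequencies with $\omega^2>\alpha K/2$ contribute $O(K^{-3/2}\cdot K)$. On the rest, $H_K\to I$ and dominated convergence applies. Using $\ell=B(F_\infty,\cdot)$, we obtain uniformly on the ball
$$\mathcal G(X)\to(\hat A-X)\,\mathbb E\big[(\kappa^\epsilon*x)(\kappa*x)^{\mathsf T}\big].$$
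The last matrix has a positive definite symmetric part, by (18). For large $K$, $\mathcal G$ therefore points strictly inwards on the boundary of the ball, taken in Hilbert–Schmidt norm. This gives forward invariance, and Brouwer's theorem gives a zero. This proves Proposition 3. ∎

### 4.5 Proof for the modified rule

Let $B_p$ and $\ell_p$ be the forms in (14) with $p$ as presynaptic kernel. When $F_\Theta=f$ and $z=x$, the stationary error trace is
$$m_t=\sqrt2\,\sigma\beta\int_{-\infty}^te^{-\beta(t-t')}\,dW_{t'} .$$
Given the past up to time $-t$, the conditional mean of $m_0$ is $e^{-\beta t}m_{-t}$. Therefore
$$\ell_p(G)-B_p(f,G)=\Big(\int e^{-\beta t}p(dt)\Big)\,\mathbb E[m_0\cdot G(x_0)] . \tag{25}$$
Using (13), $G-\beta R_\beta G=-LR_\beta G$ and $L^*\mathrm{id}=u-v$, we find
$$\mathbb E[m_0\cdot G(x_0)]=\beta\langle\mathrm{id},G-\beta R_\beta G\rangle-\beta\langle f,R_\beta G\rangle=-2\beta\langle u,R_\beta G\rangle .$$
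The field $u$ is non-zero, and $R_\beta$ is bounded with dense range. In a rich population, this expression is thus non-zero for some $G=\Psi\phi$. Part (a) follows.

The kernel in part (b) satisfies (10), so (25) gives $\ell_p=B_p(f,\cdot)$. With $r=\kappa*G(x)$, we have $p*G(x)=r-\tau_\epsilon\dot r$. Stationarity lets us move the time derivative to the other factor, where $1+\tau_\epsilon\partial_t$ cancels the filter $\kappa^\epsilon$:
$$B_p(F,G)=\mathbb E\big[F(x)\cdot(\kappa*G(x))\big].$$
Hence $B_p(G,G)=\|G\|_*^2$ by (17), and $|B_p(F,G)|\le\|F\|\,\|G\|_*$. For $G_s=F_s-F_{\Theta'}$ we obtain
$$\frac d{ds}\|\bar\Theta_s-\Theta'\|^2=-2\|G_s\|_*^2+2B_p(f-F_{\Theta'},G_s)\le-\|G_s\|_*^2+\|f-F_{\Theta'}\|^2 .$$
Integrating, and using $\|F_s-f\|_*^2\le2\|G_s\|_*^2+2\|F_{\Theta'}-f\|^2$, gives (11). For a rich population its last term can be made arbitrarily small. This proves Theorem 4. ∎
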